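\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\rms}[1]{\|#1\|_{L^2}}

\title{Sharp Generalization Bounds for Biased Stochastic Gradient Methods in Minimax Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
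Stochastic gradient descent ascent (SGDA) is often run with biased gradients. For smooth convex-concave problems, Zeng, Lei and Ying recently bounded its generalization gap by a multiple of its argument stability. We prove a stronger theorem, in which only a reference run has to be stable and the distance to that run enters the weak primal-dual risk quadratically. Together with new lower bounds, this determines the price of bias. With $n$ examples, at least $n$ steps and gradient errors of size $\delta$, the tuned weak risk is $\Theta(n^{-1/2}+\delta^{2/3})$, where the earlier theorem gives $O(n^{-1/2}+\delta^{1/2})$. The strong risk is $\Theta(n^{-1/2}+\delta^{1/2})$. If the number of steps is also tuned, the two rates become $\Theta(n^{-1/2}+(\delta/n)^{2/7}+\delta)$ and $\Theta(n^{-1/2}+(\delta/n)^{1/4}+\delta)$. We also obtain strong risk bounds with optimal dependence on $n$ for Zeroth-order SGDA with inexact function values and for Clipped-SGDA with infinite gradient variance.
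\end{abstract}

\section{Introduction}

Adversarial training, robust learning and AUC maximization all ask for a saddle point of an expected loss. The standard solver is SGDA~\cite{NJLS}, which draws one training example per step. It often sees only a biased version of that example's gradient. Three cases guide this paper.\\[2pt]
\textbf{Inexact SGDA} receives gradients with an error of norm at most $\delta$, caused for instance by rounding or quantization. The error may be discontinuous and may depend on the past.\\[2pt]
\textbf{Zeroth-order SGDA} builds its directions from function values, which may themselves be inexact.\\[2pt]
\textbf{Clipped-SGDA} truncates long gradients in order to cope with heavy tails.

Zeng, Lei and Ying~\cite{ZLY} proved a general stability bound for such methods under Lipschitz-type conditions on the estimator and its bias. Their generalization bound is linear in the stability. After $T$ steps of size $\eta$, a bias known only through its size $\delta$ is therefore charged $\eta T\delta$, and the rate $n^{-1/2}$ is certified only for $\delta\lesssim n^{-1}$. The training error, on the other hand, tolerates $\delta\asymp n^{-1/2}$. This leaves the following question.

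\begin{center}
\textit{How much bias can SGDA absorb before it stops generalizing at the optimal rate?}
\end{center}

The answer is $n^{-3/4}$ for the weak primal-dual (PD) risk studied in~\cite{ZLY}, and $n^{-1}$ for the strong PD risk. We prove the following results.

\noindent$\bullet$ We give a general theorem for Biased-SGDA that contains the main theorem of~\cite{ZLY}, once a monotonicity hypothesis needed there is added (Remark~\ref{rem:mono}). A run within distance $D$ of a stable run pays only $\min\{1,T/n\}^2D^2$ in weak PD risk, beyond the usual terms. The theorem also bounds the strong PD risk.

\noindent$\bullet$ We prove matching lower bounds and so determine both worst-case risks of Inexact SGDA up to universal constants. The hard instances also show that the condition of~\cite{ZLY} on the Lipschitz constant of the bias is necessary up to a factor $\log T$.

\noindent$\bullet$ We derive strong PD risk bounds of order $n^{-1/2}$ for Zeroth-order SGDA with inexact values, and of order $n^{-(1-1/p)}$ for Clipped-SGDA with only a $p$-th moment.

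\section{Related Work}

\textbf{Stability and Generalization}.
Stability bounds originate in~\cite{BE} and were applied to SGD in~\cite{HRS,LY}. For SGDA they control the weak PD risk~\cite{FO,LYYY}. The conversion to the strong risk in~\cite{OPZZ} loses a square root, which Bassily, Guzm\'an and Menart~\cite{BGM} avoid by changing the algorithm.

Our upper bounds use several earlier ideas. Replacing two examples to control a second moment comes from~\cite{FV,BKZ}. Lei~\cite{Lei} applied this to gradients, and also observed that an algorithm which touches only $T$ examples gains a factor $T/n$. Our strong-risk upper bound builds directly on these two facts. Amir, Livni and Srebro~\cite{ALS} compared gradient descent with a reference trajectory for generalized linear models, and Neu et al.~\cite{Neu} compared SGD with a Gaussian perturbation of itself. The second factor $T/n$ in our weak-risk bound needs a different argument, in which iterate averaging cancels the leading overfitting term.

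\textbf{Biased Stochastic Gradient Methods}.
Convergence under bias is studied in~\cite{AS}. Generalization is studied in~\cite{ZL} for minimization and in~\cite{ZLY} for minimax problems, and the latter is the closest work to ours. Stability of clipped methods for nonconvex minimization is treated in~\cite{CWYL}. That $\delta$-inexact gradients move a trajectory by $O(\eta T\delta)$ is known from work on reproducibility~\cite{Ahn,ZYKH}. Our subject is the effect of this displacement on the population risk.

\textbf{Lower Bounds}.
We borrow two devices from convex minimization: coordinates on which a sample is unrepresentative~\cite{SSSS,Fel}, and iterates that record the examples seen so far~\cite{KLMS,VKL}. The lower bounds of~\cite{KLMS,VKL} use nonsmooth losses, and the one for sampling with replacement needs order $n\log n$ steps~\cite{VKL}. Indeed, for minimization, $n$ steps with replacement and a weighted average are optimal without any stability~\cite{KLMS}. Our instances are smooth, and use the dual player to overfit within the first pass.

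\section{Problem Formulation}

Let $\W,\V$ be compact convex subsets of Euclidean spaces, both containing the origin. Put $\X=\W\times\V$, and assume $\|x\|\le R$ for all $x=(w,v)\in\X$. Given an integrable loss $f(w,v;z)$, differentiable in $(w,v)$, and an i.i.d.\ sample $S=(z_1,\dots,z_n)$, let $F=\E_zf(\cdot;z)$ and $F_S=\frac1n\sum_if(\cdot;z_i)$. The goal is $\min_w\max_vF(w,v)$. We write
\[
\phi(x;z)=\big(\nabla_wf(x;z),-\nabla_vf(x;z)\big),\qquad \Phi=\E_z\phi(\cdot;z),\qquad \Phi_S=\frac1n\sum_{i=1}^n\phi(\cdot;z_i),
\]
and $\rms{X}=(\E\|X\|^2)^{1/2}$. The symbols $\lesssim$ and $\asymp$ hide universal constants only.

\begin{definition}[Primal-Dual Risks]
The weak and strong PD risks of a random point $x=(w,v)$ are
\[
\triangle^w(x)=\sup_{(w',v')\in\X}\E\big[F(w,v')-F(w',v)\big],\qquad
\triangle^s(x)=\E\sup_{(w',v')\in\X}\big[F(w,v')-F(w',v)\big].
\]
Replacing $F$ by $F_S$ defines $\triangle^w_S$. Always $\triangle^w\le\triangle^s$.
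\end{definition}

\begin{assumption}\label{ass:smooth}
For every $z$, $f(\cdot;z)$ is convex in $w$ and concave in $v$, and $\phi(\cdot;z)$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{ass:moment}
$\E\sup_{x\in\X}\frac1n\sum_i\|\phi(x;z_i)\|^2\le G^2$.
\end{assumption}

Assumption~\ref{ass:moment} follows from~\cite[Assumption 3]{ZLY} with $G^2=2\E[G_S^2]$. It implies $\E_z\|\phi(x;z)\|^2\le G^2$ for each fixed $x$. Convexity-concavity gives
\begin{equation}\label{eq:cc}
f(w,v';z)-f(w',v;z)\le\langle\phi(x;z),x-x'\rangle\qquad\text{for }x=(w,v),\ x'=(w',v').
\end{equation}
In particular $\phi$ is monotone: $\langle\phi(x;z)-\phi(x';z),x-x'\rangle\ge0$.

\section{Stability \& Generalization of Biased SGDA}

\subsection{Connecting Stability and Generalization}

Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy $z_i'$. If $y$ is the output of an algorithm on $S$, let $y^{(i)}$ be its output on $S^{(i)}$ with the same internal randomness. Let $\iota$ be uniform on $[n]$ and independent of everything else.

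\begin{definition}[Algorithmic Stability~\cite{LY,ZLY}]
The output $y$ is $\epsilon$-argument-stable if $\rms{y-y^{(\iota)}}\le\epsilon$.
\end{definition}

\begin{theorem}\label{thm:gen}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:moment} hold, and let $x,y\in\X$ be outputs of two algorithms on $S$. If $y$ is $\epsilon$-argument-stable and $\rms{x-y}\le D$, then
\[
\triangle^w(x)-\triangle^w_S(x)\le 3G\epsilon+2L\epsilon^2+\frac{2GD}{\sqrt n}+3LD^2 .
\]
\end{theorem}

\begin{remark}
Here $x$ is $(\epsilon+2D)$-argument-stable, so~\cite[Theorem 1]{ZLY} gives a bound containing $GD+LD^2$. Theorem~\ref{thm:gen} divides the linear term by $\sqrt n$. One may always take $D\le2R$, so that term never exceeds the statistical error $O(GR/\sqrt n)$.
\end{remark}

\subsection{Biased-SGDA: Convex-Concave Case}

\begin{definition}[Biased-SGDA]
Let the indices $i_t$ be uniform on $[n]$ and let $\xi_t$ be random seeds, all mutually independent and independent of the data. A \emph{run} is a sequence
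\[
x_1=0,\qquad x_{t+1}=\Proj_\X(x_t-\eta g_t),
\]
where $g_t$ is any measurable function of $(i_s,\xi_s,z_{i_s})_{s\le t}$. Its output is $\bar x=\frac1T\sum_{t=1}^Tx_t$.
\end{definition}

Let $\E_t$ denote expectation over $(i_t,\xi_t)$ alone. Throughout,
\[
\lambda=\eta T,\qquad\theta=\min\{1,T/n\}.
\]
If $\E\|g_t\|^2\le M^2$ and $\E\|\E_tg_t-\Phi_S(x_t)\|\le\beta$ for all $t$, the standard bound on the optimization error (Lemma~\ref{lem:opt}) is
\[
\Opt=R^2/\lambda+\eta M^2+2R\beta .
\]
We compare runs through the following condition, in which all parameters are nonnegative.

\begin{definition}[Coupled Runs]
Runs $(x_t)$ and $(y_t)$ with directions $g_t$ and $h_t$ are $(A,\rho;B,\delta,\kappa)$-\emph{coupled} if, with $\Delta_t=\rms{x_t-y_t}$, for all $t\le T$,
\begin{align}
\E\|g_t-h_t\|^2&\le A\Delta_t^2+B,\label{eq:c1}\\
\E\langle g_t-h_t,x_t-y_t\rangle&\ge-\rho\Delta_t^2-\delta\Delta_t-\kappa.\label{eq:c2}
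\end{align}
\end{definition}

The main theorem uses this condition twice. The first use shows that a reference run is stable, and the second that the actual run stays near it. The reference run appears only in the analysis.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:moment} hold, and let $(x_t)$, $(y_t)$ be runs on $S$ with the same indices and seeds.

\noindent(a) Suppose $(y_t),(y_t^{(\iota)})$ are $(A,\rho;B_0,\delta_0,0)$-coupled and $(x_t),(y_t)$ are $(A,\rho;B,\delta,\kappa)$-coupled, with $A\eta^2+2\rho\eta\le2/T$. Then
\begin{equation}\label{eq:eD}
\rms{y_t-y_t^{(\iota)}}\le\epsilon\quad\text{and}\quad\rms{x_t-y_t}\le D\qquad\text{for all }t\le T,
\end{equation}
where
\[
\epsilon=3\eta\sqrt{TB_0}+6\lambda\delta_0,\qquad D=\min\Big\{2R,\ 3\sqrt{\eta^2TB+2\lambda\kappa}+6\lambda\delta\Big\}.
\]
(b) For any $\epsilon$ and $D$ satisfying \eqref{eq:eD},
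\begin{align}
\triangle^w(\bar x)&\le\Opt+3G\epsilon+2L\epsilon^2+\frac{2GD}{\sqrt n}+3L\theta^2D^2,\label{eq:weak}\\
\triangle^s(\bar x)&\le\Opt+8LR\epsilon+\frac{4GR}{\sqrt n}+4LR\theta D.\label{eq:strong}
\end{align}
\end{theorem}

\begin{remark}[Comparison]
Theorem 2 of~\cite{ZLY} measures bias against a surrogate field $(\nabla_w\tilde f_1,-\nabla_v\tilde f_2)$ and imposes three conditions with constants $A,B,\bar A,\bar B,\widetilde G$. When that field is monotone, these conditions and the Cauchy--Schwarz inequality give the first coupling in (a) for $y_t=x_t$, with $\rho=\sqrt{\bar A}$, $B_0=B$ and $\delta_0=\sqrt{\bar B}+\widetilde G/n$. Their stability bound is thus the case $D=0$, up to constants. The gain comes from moving irregular parts of the estimator out of $\epsilon$ and into $D$, where they are multiplied by $\theta$ and squared.
\end{remark}

\begin{remark}[Two surrogates]\label{rem:mono}
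The statement in~\cite{ZLY} asks only that $\tilde f_1$ and $\tilde f_2$ each be convex-concave. This gives monotonicity when $\tilde f_1=\tilde f_2$, but is not enough in general. Take $\W=\V=[-1,1]$, uniform $z\in\{\pm1\}$, $\tilde f_1=-w(v+z)$, $\tilde f_2=v(w+z)$, and exact surrogate gradients. The three conditions hold with $A,\widetilde G=O(1)$, $B=O(1/n)$ and $\bar A=\bar B=0$. The iterates satisfy $w_t=v_t$ and $w_{t+1}=\Proj_\W((1+\eta)w_t+\eta z_{i_t})$. For $\lambda=\frac14\ln n$ and $T\to\infty$, $w_T$ tends to $\Proj_\W((n^{1/4}-1)\frac1n\sum_iz_i)$. Its stability has order $n^{-3/4}$ rather than $n^{-1}\ln n$. The parameter $\kappa$ in \eqref{eq:c2} lets us treat Zeroth-order SGDA, which has two surrogates, without exact monotonicity.
\end{remark}

\section{Applications}

We apply Theorem~\ref{thm:main} to the three methods of the introduction. Table~\ref{tab} lists the rates for the first.

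\begin{table}[h]
\centering
\caption{Worst-case risk of SGDA with gradient error $\delta$, for $L=G=R=1$. The first column of bounds applies Theorems 1 and 2 of~\cite{ZLY} with $\bar B=4\delta^2$.}\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
Risk & Tuned parameters & From~\cite{ZLY} & Theorem~\ref{thm:sharp}\\
\midrule
Weak & $\eta\le T^{-1/2}$, for any $T\ge n$ & $O(n^{-1/2}+\delta^{1/2})$ & $\Theta(n^{-1/2}+\delta^{2/3})$\\
Weak & all $\eta$ and $T$ & $O(n^{-1/2}+\delta^{1/2})$ & $\Theta(n^{-1/2}+(\delta/n)^{2/7}+\delta)$\\
Strong & $\eta\le T^{-1/2}$, for any $T\ge n$ & -- & $\Theta(n^{-1/2}+\delta^{1/2})$\\
Strong & all $\eta$ and $T$ & -- & $\Theta(n^{-1/2}+(\delta/n)^{1/4}+\delta)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Inexact SGDA}

For $0\le\delta\le1$, let $\mathcal P(\delta)$ consist of all problems satisfying Assumptions~\ref{ass:smooth} and~\ref{ass:moment} with $L=G=R=1$, in any dimension, together with all runs such that
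\[
\|g_t-\phi(x_t;z_{i_t})\|\le\delta .
\]
Let $\mathcal R^w(\eta,T)$ and $\mathcal R^s(\eta,T)$ be the suprema of $\triangle^w(\bar x)$ and $\triangle^s(\bar x)$ over $\mathcal P(\delta)$.

\begin{theorem}[Excess risk of Inexact SGDA]\label{thm:sharp}
(a) If $1\le\lambda\le\sqrt{\min\{n,T\}}$, then
\[
\mathcal R^w\asymp\frac1\lambda+\delta+\theta^2\min\{1,\lambda\delta\}^2,\qquad
\mathcal R^s\asymp\frac1\lambda+\delta+\theta\min\{1,\lambda\delta\}.
\]
(b) For every $T\ge n$,
\[
\inf_{\eta\le T^{-1/2}}\mathcal R^w\asymp n^{-1/2}+\delta^{2/3},\qquad
\inf_{\eta\le T^{-1/2}}\mathcal R^s\asymp n^{-1/2}+\delta^{1/2}.
\]
(c) Over all $\eta>0$ and $T\ge1$,
\[
\inf_{\eta,T}\mathcal R^w\asymp n^{-1/2}+(\delta/n)^{2/7}+\delta,\qquad
\inf_{\eta,T}\mathcal R^s\asymp n^{-1/2}+(\delta/n)^{1/4}+\delta .
\]
\end{theorem}

\begin{remark}[Tolerable bias]
Some tuning attains the rate $n^{-1/2}$ in weak risk if and only if $\delta\lesssim n^{-3/4}$, and in strong risk if and only if $\delta\lesssim n^{-1}$. At the tuning $T\asymp n$, $\eta\asymp n^{-1/2}$ of~\cite{ZLY}, their term $\sqrt n\,\delta$ is replaced by its square. The range $\eta\le T^{-1/2}$ in (b) is the step size range of~\cite{ZLY}.
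\end{remark}

The lower bounds hold even when the error is a fixed Lipschitz function of the iterate.

\begin{theorem}[Overfitting caused by bias]\label{thm:lower}
Let $T\ge64$, $\eta\le1$, $0<\delta\le1$ and
\[
Q=\min\Big\{\theta,\frac1{\eta\sqrt n}\Big\}\min\{1,\lambda\delta\}.
\]
Then $\mathcal P(\delta)$ contains an instance with $\triangle^w(\bar x)\gtrsim Q^2$ and an instance with $\triangle^s(\bar x)\gtrsim Q$. In both, $g_t=\phi(x_t;z_{i_t})+\mathcal E(x_t)$ for a map $\mathcal E$ that does not depend on the data and has Lipschitz constant at most $24\log_2(T)/\lambda$.
\end{theorem}

\begin{remark}[Regularity of the bias]
The step size condition of~\cite[Theorem 2]{ZLY} forces $\sqrt{\bar A}\le1/(2\lambda)$. Our instances satisfy their bias condition with $\bar B=0$ and $\sqrt{\bar A}=24\log_2(T)/\lambda$. Yet for $T=n$, $\eta\asymp n^{-1/2}$ and $\delta=n^{-1/2}$, the first has optimization error $O(n^{-1/2})$ and weak PD risk $\Omega(1)$. So that condition cannot be relaxed by more than a logarithmic factor.
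\end{remark}

\subsection{Zeroth-order SGDA}

Let $\W,\V\subset\mathbb R^d$ with $d\ge2$. Suppose we can evaluate only a measurable function $\hat f$ with $|\hat f-f|\le\zeta$. The $w$-block of $g_t$ is
\[
\frac{d}{2\mu_1K}\sum_{l=1}^K\big(\hat f(w_t+\mu_1u_l,v_t;z_{i_t})-\hat f(w_t-\mu_1u_l,v_t;z_{i_t})\big)u_l,
\]
where the $u_l$ are fresh independent uniform unit vectors. The $v$-block is defined likewise, with radius $\mu_2$ and the opposite sign. For $\zeta=0$ this is the method of~\cite{ZLY}. Put $\mu=(\mu_1^2+\mu_2^2)^{1/2}$ and $\delta=\zeta\sqrt d\,(\mu_1^{-2}+\mu_2^{-2})^{1/2}$.

\begin{theorem}[Excess risk of Zeroth-order SGDA]\label{thm:zo}
Let Assumption~\ref{ass:moment} hold, and let Assumption~\ref{ass:smooth} hold on the product of the $\mu$-neighborhoods of $\W$ and $\V$. Put $\Gamma=G+LR$, and take $T\ge(1+d/K)n$ and $\lambda=R\sqrt n/\Gamma$.

\noindent(a) If $L\mu\le\Gamma n^{-1/2}$ and $\delta\le\Gamma n^{-3/4}$, then $\triangle^w(\bar x)\lesssim(GR+LR^2)/\sqrt n$.

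\noindent(b) If $L\mu\le\Gamma n^{-3/4}$ and $\delta\le\Gamma n^{-1}$, then $\triangle^s(\bar x)\lesssim(GR+LR^2)/\sqrt n$.
\end{theorem}

\begin{remark}[Comparison]
For exact values and $L\mu\lesssim Gn^{-1/2}$, the weak bound $(G^2/L+LR^2)/\sqrt n$ is stated in~\cite{ZLY}. Its proof passes through the step discussed in Remark~\ref{rem:mono}. Since $2GR\le G^2/L+LR^2$, part (a) establishes that rate without this step, and it allows inexact values.
\end{remark}

\subsection{Clipped-SGDA}

Let $\clip(u,\tau)=u\min\{1,\tau/\|u\|\}$. Clipped-SGDA obtains $g_t$ by clipping each of the two blocks of $\phi(x_t;z_{i_t})$ at level $\tau$.

\begin{theorem}[Excess risk of Clipped-SGDA]\label{thm:clip}
Let Assumption~\ref{ass:smooth} hold, and let $\E\|\phi(0;z)\|^p\le\sigma^p$ for some $p\in(1,2]$. Put $\Gamma=\sigma n^{1/p-1/2}+LR$, and take $\tau=2(\sigma n^{1/p}+LR)$, $T\ge n$ and $\lambda=R\sqrt n/\Gamma$. Then
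\[
\triangle^s(\bar x)\lesssim\frac{\sigma R}{n^{1-1/p}}+\frac{LR^2}{\sqrt n}.
\]
\end{theorem}

\begin{remark}[Comparison]
The exponent $1-1/p$ is the classical optimal one under a $p$-th moment~\cite{NY}. The clipping results of~\cite{ZLY} concern the weak risk and assume a deterministic bound $G_S\le G$ on the empirical second moments. This forces each partial gradient to have norm at most $G$ almost surely, since otherwise all $n$ examples would exceed $G$ with positive probability. Clipping at $\tau\ge G$ is then never active. Theorem~\ref{thm:clip} allows infinite variance.
\end{remark}

\section{Future work}

Our lower bounds concern the scheme of~\cite{ZLY}: sampling with replacement, a constant step size and uniform averaging. They do not apply to a single pass without replacement, for which the standard analysis gives $O(n^{-1/2}+\delta)$. The instances have dimension exponential in $n$, and we do not know the exact rates in polynomial dimension. We also do not know whether the conditions on $\mu$ in Theorem~\ref{thm:zo} are necessary. High-probability versions of Theorem~\ref{thm:main} remain to be proved.

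\begin{thebibliography}{99}\small
\bibitem{Ahn} K.~Ahn, P.~Jain, Z.~Ji, S.~Kale, P.~Netrapalli, and G.~I.~Shamir. Reproducibility in optimization: Theoretical framework and limits. \emph{NeurIPS}, 2022.
\bibitem{AS} A.~Ajalloeian and S.~U.~Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
\bibitem{ALS} I.~Amir, R.~Livni, and N.~Srebro. Thinking outside the ball: Optimal learning with gradient descent for generalized linear stochastic convex optimization. \emph{NeurIPS}, 2022.
\bibitem{BGM} R.~Bassily, C.~Guzm\'an, and M.~Menart. Differentially private algorithms for the stochastic saddle point problem with optimal rates for the strong gap. \emph{COLT}, 2023.
\bibitem{BE} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2:499--526, 2002.
\bibitem{BKZ} O.~Bousquet, Y.~Klochkov, and N.~Zhivotovskiy. Sharper bounds for uniformly stable algorithms. \emph{COLT}, 2020.
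\bibitem{CWYL} H.~Chen, K.~Wei, X.~Yuan, and L.~Luo. Stability and generalization of stochastic nonconvex optimization under heavy-tailed noise: From gradient norm to Goldstein stationarity. arXiv:2601.19730, 2026.
\bibitem{FO} F.~Farnia and A.~Ozdaglar. Train simultaneously, generalize better: Stability of gradient-based minimax learners. \emph{ICML}, 2021.
\bibitem{Fel} V.~Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. \emph{NeurIPS}, 2016.
\bibitem{FV} V.~Feldman and J.~Vondr\'ak. Generalization bounds for uniformly stable algorithms. \emph{NeurIPS}, 2018.
\bibitem{FKM} A.~Flaxman, A.~Kalai, and H.~B.~McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. \emph{SODA}, 2005.
\bibitem{HRS} M.~Hardt, B.~Recht, and Y.~Singer. Train faster, generalize better: Stability of stochastic gradient descent. \emph{ICML}, 2016.
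\bibitem{King} J.~F.~C.~Kingman. Some inequalities for the queue GI/G/1. \emph{Biometrika}, 49:315--324, 1962.
\bibitem{KLMS} T.~Koren, R.~Livni, Y.~Mansour, and U.~Sherman. Benign underfitting of stochastic gradient descent. \emph{NeurIPS}, 2022.
\bibitem{Lei} Y.~Lei. Stability and generalization of stochastic optimization with nonconvex and nonsmooth problems. \emph{COLT}, 2023.
\bibitem{LYYY} Y.~Lei, Z.~Yang, T.~Yang, and Y.~Ying. Stability and generalization of stochastic gradient methods for minimax problems. \emph{ICML}, 2021.
\bibitem{LY} Y.~Lei and Y.~Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. \emph{ICML}, 2020.
\bibitem{NJLS} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM J.\ Optim.}, 19(4):1574--1609, 2009.
\bibitem{NY} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
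\bibitem{Neu} G.~Neu, G.~K.~Dziugaite, M.~Haghifam, and D.~M.~Roy. Information-theoretic generalization bounds for stochastic gradient descent. \emph{COLT}, 2021.
\bibitem{OPZZ} A.~Ozdaglar, S.~Pattathil, J.~Zhang, and K.~Zhang. What is a good metric to study generalization of minimax learners? \emph{NeurIPS}, 2022.
\bibitem{SSSS} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan. Learnability, stability and uniform convergence. \emph{JMLR}, 11:2635--2670, 2010.
\bibitem{VKL} S.~Vansover-Hager, T.~Koren, and R.~Livni. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306, 2025.
\bibitem{ZL} S.~Zeng and Y.~Lei. Stochastic gradient methods: Bias, stability and generalization. \emph{JMLR}, 27(6):1--55, 2026.
\bibitem{ZLY} S.~Zeng, Y.~Lei, and Y.~Ying. Generalization analysis of biased stochastic gradient methods for minimax problems. arXiv:2610.19322, 2026.
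\bibitem{ZYKH} L.~Zhang, J.~Yang, A.~Karbasi, and N.~He. Optimal guarantees for algorithmic reproducibility and gradient complexity in convex optimization. \emph{NeurIPS}, 2023.
\end{thebibliography}

\appendix
\section{Proof}

\subsection{Proof on Connecting Stability and Generalization}

\begin{lemma}\label{lem:sum}
Let $y\in\X$ be a function of independent examples $z_1,\dots,z_m$, and put $\epsilon_j=\rms{y-y^{(j)}}$. Let $x\in\X$ be any random point with $\rms{x-y}\le D$.

\noindent(a) Let $\psi_j:\X\to\mathbb R$ be determined by $z_1,\dots,z_j$ and have a $\Lambda$-Lipschitz gradient. Suppose that for each fixed $p$, conditionally on $z_1,\dots,z_{j-1}$, both $\psi_j(p)$ and $\nabla\psi_j(p)$ have mean zero and $\|\nabla\psi_j(p)\|^2$ has mean at most $\sigma^2$. Then
\[
\E\sum_j\psi_j(x)\le\sigma D\sqrt m+2\sigma\sum_j\epsilon_j+\Lambda\sum_j\epsilon_j^2+\tfrac32m\Lambda D^2 .
\]
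(b) Let $\Psi_j$ be a $\Lambda$-Lipschitz vector field determined by $z_j$, with $\E\Psi_j(p)=0$ and $\E\|\Psi_j(p)\|^2\le\sigma^2$ for each fixed $p$. Then
\[
\E\Big\|\sum_j\Psi_j(x)\Big\|\le\sigma\sqrt m+2\Lambda\sum_j\epsilon_j+m\Lambda D .
\]
\end{lemma}

\begin{proof}
Let $y^{(i,j)}$ be the output with both $z_i$ and $z_j$ replaced. For $i\ne j$ we have $\rms{y^{(i)}-y^{(i,j)}}=\epsilon_j$.

(a) Put $a_j=\nabla\psi_j(y^{(j)})$. The point $y^{(j)}$ does not involve $z_j$. So $\psi_j(y^{(j)})$ and $a_j$ have mean zero when $z_j$ alone is integrated out, and $\rms{a_j}\le\sigma$. Smoothness gives
\[
\psi_j(x)\le\psi_j(y^{(j)})+\langle a_j,x-y\rangle+\langle a_j,y-y^{(j)}\rangle+\Lambda\|x-y\|^2+\Lambda\|y-y^{(j)}\|^2 .
\]
Hence
\begin{equation}\label{eq:sum1}
\E\sum_j\psi_j(x)\le D\Big\|\sum_ja_j\Big\|_{L^2}+\sigma\sum_j\epsilon_j+m\Lambda D^2+\Lambda\sum_j\epsilon_j^2 .
\end{equation}
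For $i<j$, the vector $\nabla\psi_i(y^{(i,j)})$ does not involve $z_j$. Therefore
\[
\E\langle a_i,a_j\rangle=\E\langle a_i-\nabla\psi_i(y^{(i,j)}),a_j\rangle\le\Lambda\epsilon_j\sigma .
\]
It follows that $\E\|\sum_ja_j\|^2\le m\sigma^2+2m\Lambda\sigma\sum_j\epsilon_j$. By the AM--GM inequality, the first term on the right of \eqref{eq:sum1} is at most $\sigma D\sqrt m+\frac12m\Lambda D^2+\sigma\sum_j\epsilon_j$.

(b) This is the argument of~\cite{BKZ,Lei}. Put $a_j=\Psi_j(y^{(j)})$. For $i\neq j$, integrating out $z_i$ or $z_j$ in the three extra terms shows
\[
\E\langle a_i,a_j\rangle=\E\langle a_i-\Psi_i(y^{(i,j)}),\,a_j-\Psi_j(y^{(i,j)})\rangle\le\Lambda^2\epsilon_i\epsilon_j .
\]
So $\rms{\sum_ja_j}\le\sigma\sqrt m+\Lambda\sum_j\epsilon_j$. Finally, $\E\|\Psi_j(x)-a_j\|\le\Lambda(D+\epsilon_j)$.
\end{proof}

For a fixed comparator $(w',v')\in\X$, define
\begin{equation}\label{eq:ell}
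\ell(x;z)=f(w,v';z)-f(w',v;z),\qquad H(x)=\E_z\ell(x;z).
\end{equation}
Both functions are convex in $x$ with $L$-Lipschitz gradients, and $\E_z\|\nabla\ell(x;z)\|^2\le2G^2$.

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
The generalization gap is at most the supremum over comparators of $\frac1n\E\sum_j\psi_j(x)$, where $\psi_j=H-\ell(\cdot;z_j)$. Condition on the internal randomness and apply Lemma~\ref{lem:sum}(a) with $m=n$, $\sigma=\sqrt2G$ and $\Lambda=2L$. Then average over the internal randomness, using Jensen's inequality for the linear terms.
\end{proof}

\subsection{Proofs on General Bounds}

\begin{lemma}\label{lem:opt}
$\E\sup_{x'\in\X}\frac1T\sum_{t=1}^T\langle\Phi_S(x_t),x_t-x'\rangle\le\Opt$.
\end{lemma}

\begin{proof}
Nonexpansiveness of the projection and telescoping give $\sum_t\langle g_t,x_t-x'\rangle\le\frac{R^2}{2\eta}+\frac\eta2\sum_t\|g_t\|^2$ for all $x'$. Write $\Phi_S(x_t)=g_t-(g_t-\E_tg_t)-(\E_tg_t-\Phi_S(x_t))$. The martingale part contributes at most $R\,\E\|\sum_t(g_t-\E_tg_t)\|\le RM\sqrt T$, and the bias contributes at most $2R\beta T$. Divide by $T$ and use $RM/\sqrt T\le R^2/(2\lambda)+\eta M^2/2$.
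\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Part (a).} For two $(A,\rho;B,\delta,\kappa)$-coupled runs, put $a=A\eta^2+2\rho\eta$ and $c=\eta^2B+2\eta\kappa$. Nonexpansiveness of the projection gives
\[
\Delta_{t+1}^2\le(1+a)\Delta_t^2+2\eta\delta\Delta_t+c .
\]
The numbers $u_t=\Delta_t(1+a)^{-(t-1)/2}$ satisfy $u_1=0$ and $u_{t+1}^2\le u_t^2+2\eta\delta u_t+c$. So $u=\max_{t\le T}u_t$ satisfies $u^2\le2\lambda\delta u+cT$, whence $u\le2\lambda\delta+\sqrt{cT}$. Also $(1+a)^{T/2}\le e\le3$. Applying this to each pair of runs gives \eqref{eq:eD}.

\textbf{Part (b), weak risk.} By Minkowski's inequality, \eqref{eq:eD} also holds for the averages $\bar x$ and $\bar y$. Fix a comparator and use the notation \eqref{eq:ell}. Put
\[
Z_j=\frac1T\sum_t\ell(x_t;z_j).
\]
By \eqref{eq:cc} and Lemma~\ref{lem:opt}, $\frac1n\E\sum_jZ_j\le\Opt$. Define
\[
\mathcal B_t=H(x_t)-H(\bar x)-\langle\nabla H(\bar x),x_t-\bar x\rangle\ge0,\qquad
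J=\frac1T\sum_t\mathcal B_t=\frac1T\sum_tH(x_t)-H(\bar x).
\]

Now condition on all indices and seeds. Relabel the examples so that those drawn are $z_1,\dots,z_m$, in order of first appearance. Then $m\le\theta n$. Let $t_1<\dots<t_m$ be the times of first appearance. The iterate $x_{t_j}$ depends only on $z_1,\dots,z_{j-1}$.

For $j>m$, the run does not involve $z_j$. Hence
\begin{equation}\label{eq:unseen}
\E Z_j=\E H(\bar x)+\E J .
\end{equation}
For $j\le m$, contract the domain toward $x_{t_j}$ by setting
\[
p_j(x)=(1-\theta)x_{t_j}+\theta x,\qquad\psi_j(x)=\frac1\theta\big[H(p_j(x))-\ell(p_j(x);z_j)\big].
\]
These functions satisfy the hypotheses of Lemma~\ref{lem:sum}(a) with $\sigma=\sqrt2G$ and the reduced constant $\Lambda=2\theta L$. Convexity of $\ell$ and of $H$ gives
\begin{align*}
\theta Z_j\ge\theta\ell(\bar x;z_j)&\ge\ell(p_j(\bar x);z_j)-(1-\theta)\ell(x_{t_j};z_j),\\
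H(p_j(\bar x))&\ge H(\bar x)+(1-\theta)\langle\nabla H(\bar x),x_{t_j}-\bar x\rangle=\theta H(\bar x)+(1-\theta)\big(H(x_{t_j})-\mathcal B_{t_j}\big).
\end{align*}
Since $\E\ell(x_{t_j};z_j)=\E H(x_{t_j})$, we obtain
\begin{equation}\label{eq:seen}
\E Z_j\ge\E H(\bar x)-\frac{1-\theta}\theta\E\mathcal B_{t_j}-\E\psi_j(\bar x).
\end{equation}
The times $t_j$ are distinct, so $\sum_j\mathcal B_{t_j}\le TJ$. Averaging \eqref{eq:unseen} and \eqref{eq:seen} over $j$ yields
\[
\frac1n\E\sum_{j=1}^nZ_j\ge\E H(\bar x)+\Big[1-\frac mn-\frac{(1-\theta)T}{\theta n}\Big]\E J-\frac1n\E\sum_{j=1}^m\psi_j(\bar x).
\]
The bracket equals $\theta-m/n\ge0$, both for $T\le n$ and for $T>n$, so the term with $J$ may be dropped.

Apply Lemma~\ref{lem:sum}(a) to $\bar x$ and $\bar y$, use $m\le\theta n$, and remove the conditioning with Jensen's inequality. This gives
\[
\E H(\bar x)\le\Opt+\frac{\sqrt2GD}{\sqrt n}+2\sqrt2G\epsilon+2\theta L\epsilon^2+3L\theta^2D^2 .
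\]
The supremum over comparators proves \eqref{eq:weak}.

\textbf{Part (b), strong risk.} By \eqref{eq:cc}, convexity-concavity of $F$ and Lemma~\ref{lem:opt},
\[
\triangle^s(\bar x)\le\E\sup_{x'}\frac1T\sum_t\langle\Phi(x_t),x_t-x'\rangle\le\Opt+2R\max_t\E\|\Phi(x_t)-\Phi_S(x_t)\|.
\]
Condition and relabel as before, and put $\Psi_j=\Phi-\phi(\cdot;z_j)$. Independence gives $\E\|\sum_{j>m}\Psi_j(x_t)\|\le G\sqrt n$. For $j\le m$, apply Lemma~\ref{lem:sum}(b) to $x_t$ and $y_t$ with $\sigma=G$ and $\Lambda=2L$. After removing the conditioning,
\[
\E\|\Phi(x_t)-\Phi_S(x_t)\|\le2G/\sqrt n+4L\epsilon+2L\theta D .
\]
This proves \eqref{eq:strong}.
\end{proof}

\subsection{Proofs on Applications}

All three applications use an unbiased reference run.

\begin{lemma}\label{lem:ref}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:moment} hold. Let $\Xi_t$ be a matrix determined by $\xi_t$, with $\E\Xi_t=I$ and $\E\|\Xi_tp\|^2\le\chi\|p\|^2$ for all $p$. Let $(y_t)$ have directions $h_t=\Xi_t\phi(y_t;z_{i_t})$, and put $A=2\chi L^2$.

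\noindent(a) The runs $(y_t),(y_t^{(\iota)})$ are $(A,0;4\chi G^2/n,2G/n,0)$-coupled. The value of $\epsilon$ in Theorem~\ref{thm:main}(a) is then $6G\eta\sqrt{\chi T/n}+12G\lambda/n$, which is at most $18G\lambda/n$ if $T\ge\chi n$.

\noindent(b) Suppose $g_t=\Xi_t\phi(x_t;z_{i_t})+e_t$ with $\rms{e_t}\le s$ and $\rms{\E_te_t}\le\beta$. Then $(x_t),(y_t)$ are $(A,0;2s^2,\beta,0)$-coupled, and one may take $M^2=2\chi G^2+2s^2$.
\end{lemma}

\begin{proof}
(a) If $i_t\ne\iota$, both runs evaluate the same monotone $L$-Lipschitz field. The event $i_t=\iota$ has probability $1/n$ given $\iota$, the data and the past. On it, the difference of the fields is $V=\phi(y_t;z_\iota)-\phi(y_t^{(\iota)};z_\iota')$. Assumption~\ref{ass:moment} and the symmetry between $z_i$ and $z_i'$ give $\rms V\le2G$. So the left side of \eqref{eq:c1} is at most $\chi(L^2\Delta_t^2+4G^2/n)$, and the left side of \eqref{eq:c2} is at least $-2G\Delta_t/n$.

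(b) Write $g_t-h_t=\Xi_t(\phi(x_t;z_{i_t})-\phi(y_t;z_{i_t}))+e_t$. Lipschitz continuity gives \eqref{eq:c1}. Applying $\E_t$, monotonicity and the Cauchy--Schwarz inequality gives \eqref{eq:c2}. The value of $M$ follows from Assumption~\ref{ass:moment}.
\end{proof}

\subsubsection{Inexact SGDA}

We use Kingman's inequality~\cite{King}: if $Y_1,Y_2,\dots$ are i.i.d.\ with negative mean and finite variance, then
\[
\E\sup_{k\ge0}\sum_{j\le k}Y_j\le\frac{\mathrm{Var}(Y_1)}{2|\E Y_1|}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The iterate records the first quarter of the draws, and the bias then pushes it along a coordinate indexed by them. Along this coordinate the dual player can gain on the population but not on the sample. The dual iterate therefore stays near zero and barely resists the push.

\textbf{Step 1: the bias.} Let $N=8n$ and let $z$ be uniform on $[N]$. Let $\mathcal C$ be the family of sets $c\subset[N]$ with $1\le|c|\le n$, and put $q_c=|c|/(2n)$. For a number $0<a\le\min\{1,\lambda\delta\}/20$ chosen below, put
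\[
t_0=\lceil T/4\rceil,\qquad\alpha=\frac a\lambda\le\frac\delta{20},\qquad\rho_0=\frac{8\log_2T}\lambda,\qquad\gamma=\eta\rho_0\le1 .
\]
In both instances the primal variable contains blocks $r\in\mathbb R^N$ and $u\in\mathbb R^{\mathcal C}$, each confined to the ball of radius $a$. Write $\be_z$ and $\be_c$ for their basis vectors. The loss depends on $r$ only through the term $-\alpha r_z$, and $\mathcal E$ has no $r$-component. Thus $r_{t+1}=\eta\alpha\sum_{j\le t}\be_{z_{i_j}}$, whose norm is at most $a$.

Define
\[
k(r)=\rho_0\sum_{\mathbf m}\Big(\frac{\eta\alpha}2-\|r-\eta\alpha\mathbf m\|\Big)_+\be_{\mathrm{supp}(\mathbf m)},\qquad\pi(r,u)=k(r)+\clip(\rho_0u,\alpha).
\]
The sum is over $\mathbf m\in\mathbb Z_{\ge0}^N$ with $\|\mathbf m\|_1=t_0$ and support in $\mathcal C$. The summands vanish outside disjoint open balls, so $k$ is $\rho_0$-Lipschitz and $\|k\|\le\alpha/2$. Hence $\pi$ is $2\rho_0$-Lipschitz and $\|\pi\|\le3\alpha/2$. The $u$-component of $\mathcal E$ will be $-\pi$.

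From now on let $c=\{z_{i_1},\dots,z_{i_{t_0}}\}$. Then $k(r_t)=0$, except that $k(r_{t_0+1})=(\gamma\alpha/2)\be_c$. In both instances we will have $u_t=\omega_t\be_c$, with $\omega_t=0$ for $t\le t_0+1$ and $\omega_{t_0+2}=\gamma\eta\alpha/2$. All recursions below run over $t\ge t_0+2$.

\textbf{Step 2: growth.} For $\omega\ge0$ let $P(\omega)=\min\{\gamma\omega,\eta\alpha\}$. Define $\omega^0_{t+1}=\omega^0_t+P(\omega^0_t)$, starting from $\omega^0_{t_0+2}=\omega_{t_0+2}$. Since $\eta\alpha=a/T$, we have $\omega_t^0\le a$ for $t\le T+1$.

Until it reaches $\eta\alpha/\gamma$, this sequence grows by the factor $1+\gamma\ge2^\gamma$ per step. As $2^{\gamma T/4}=T^2\ge2/\gamma^2$, it reaches that level by time $2t_0+2\le9T/16$. Afterwards it grows by $a/T$ per step. So $\frac1T\sum_t\omega^0_t\ge\frac12(\frac7{16})^2a\ge a/11$.

Suppose that for some $\varepsilon_t\in[0,1]$,
\begin{equation}\label{eq:drag}
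\omega_{t+1}\ge\min\{a,(1-\varepsilon_t)\omega_t+P(\omega_t)\}.
\end{equation}
The function $P$ is nondecreasing and concave with $P(0)=0$. By induction, $\omega_t\ge\omega_t^0\prod_{j<t}(1-\varepsilon_j)$. The time average of $\omega_t$ therefore satisfies
\begin{equation}\label{eq:avg}
\bar\omega\ge\frac a{11}\Big(1-\sum_t\varepsilon_t\Big).
\end{equation}

\textbf{Step 3: a reflected walk.} The expected number of distinct indices among $i_1,\dots,i_{t_0}$ is at least $n(1-e^{-T/(4n)})\ge7\theta n/32$. Each new index carries a new value with probability at least $7/8$. Hence
\begin{equation}\label{eq:qc}
q_c\le\theta/2,\qquad\E q_c\ge\theta/12,\qquad\mathbb P_z(z\in c)=q_c/4 .
\end{equation}
Let $X_t=\ind[z_{i_t}\in c]$. Given $S$ and $i_1,\dots,i_{t_0}$, the $X_t$ with $t>t_0$ are i.i.d.\ Bernoulli with mean $q=\frac1n|\{j:z_j\in c\}|$. Here $q\ge2q_c$ and $\E(1-q)\le e^{-T/(4n)}$. Define
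\[
U_{t_0+2}=0,\qquad U_{t+1}=\big(U_t+q_c-\tfrac34X_t\big)_+,\qquad\Sigma=\sum_{t=t_0+2}^TU_t .
\]
Conditionally, $U_t$ is distributed as the maximum of finitely many partial sums of the increments $q_c-\frac34X_j$. These have mean at most $-q/4$ and variance $\frac9{16}q(1-q)$. Kingman's inequality bounds the conditional mean of $U_t$ by $\frac98(1-q)$. Therefore
\begin{equation}\label{eq:Sigma}
\E\Sigma\le\tfrac98Te^{-T/(4n)}\le2\theta n .
\end{equation}

\textbf{Step 4: the weak risk.} Take $a=Q/(20\theta)$ and $b=\theta a/1000$. Let $\mathsf h$ be the Huber function, equal to $\omega^2/2$ for $|\omega|\le b$ and to $b|\omega|-b^2/2$ otherwise. The primal variable is $(r,u,s)$ with $s\in[0,a]$, and the dual variable is $v\in[0,\frac12]$. Set
\[
f=-\alpha r_z+v\Big[\sum_{c'\in\mathcal C}(1+q_{c'})\ind[z\notin c']\,\mathsf h(u_{c'})-bs\Big],\qquad\mathcal E=-(0,\pi,\|\pi\|,0).
\]
The loss is convex-concave, and $\|x\|\le1$ and $\|\phi\|\le1$ on the domain. The $uu$-block of the Hessian has norm at most $3/4$ almost everywhere, and the mixed block has norm at most $\frac32a+b\le\frac18$. So $L\le1$. Moreover $\|\mathcal E\|\le3\alpha\le\delta$, and $\mathcal E$ is $3\rho_0$-Lipschitz.

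Since $\mathsf h'(0)=0$, only coordinate $c$ of $u$ ever moves. At time $t_0+2$ we have $s=\omega$ and $v=0$. Afterwards
\begin{align*}
\omega_{t+1}&=\omega_t+P(\omega_t)-\eta v_t(1+q_c)(1-X_t)\mathsf h'(\omega_t),\\
s_{t+1}&=\min\{a,\ s_t+P(\omega_t)+\eta bv_t\},\\
v_{t+1}&=\Proj_{[0,1/2]}\big(v_t+\eta[(1+q_c)(1-X_t)\mathsf h(\omega_t)-bs_t]\big).
\end{align*}
No projection occurs in the first line. Indeed, $0\le\mathsf h'(\omega)\le\min\{\omega,b\}$ for $\omega\ge0$ and $\frac32\eta v_t\le\frac34$, so $0\le\omega_t\le\omega_t^0\le a$ by induction. Also $s_t$ is nondecreasing and $s_t\ge\omega_t$.

Since $\mathsf h(\omega_t)\le bs_t$, the square bracket in the third line is at most $bs_t(q_c-\frac34X_t)$. By induction, $v_t\le\eta bs_tU_t\le\eta abU_t$.

Put $Y=\eta^2ab\Sigma$. Because $Q\le1/(\eta\sqrt n)$, \eqref{eq:Sigma} gives $\E Y\le\eta^2n\theta^2a^2/500\le10^{-5}$. Inequality \eqref{eq:drag} holds with $\varepsilon_t=\frac32\eta v_t$, and $s_t-\omega_t$ grows by at most $\frac52\eta bv_t$ per step. Thus
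\[
\bar\omega\ge\frac a{11}\Big(1-\frac32Y\Big),\qquad\bar s-\bar\omega\le\frac52bY .
\]
Let $C$ be the population mean of the square bracket in $f$, evaluated at the averaged iterate. We have $(1+q_c)(1-q_c/4)\ge1+q_c/2$ and $\mathsf h(\omega)\ge b\omega-b^2/2$. Hence
\[
C=(1+q_c)\Big(1-\frac{q_c}4\Big)\mathsf h(\bar\omega)-b\bar s\ \ge\ b\Big[\frac{q_c\bar\omega}2-b-(\bar s-\bar\omega)\Big].
\]
By \eqref{eq:qc}, $\E[q_c\bar\omega/2]\ge\frac{\theta a}{22}(\frac1{12}-10^{-5})\ge\frac{10}3b$. It follows that $\E C\ge2b^2$. The deterministic comparator $w'=(\E\bar r,0,0)$, $v'=\frac12$ now gives
\[
\triangle^w(\bar x)\ge\tfrac12\E C\ge b^2=(Q/20000)^2 .
\]

\textbf{Step 5: the strong risk.} Now take $a=\min\{1,\lambda\delta\}/20$ and $b=\frac18\min\{1,1/(\theta\eta\sqrt n)\}$. The primal variable is $(r,u)$. The dual variable is $v\in\mathbb R_{\ge0}^{\mathcal C}$ with $\|v\|\le\frac12$. Set
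\[
f=-\alpha r_z+b\sum_{c'\in\mathcal C}\big(q_{c'}-\ind[z\in c']\big)u_{c'}v_{c'},\qquad\mathcal E=-(0,\pi,0).
\]
The bilinear part is diagonal with entries at most $1/8$ in absolute value, so this instance lies in $\mathcal P(\delta)$. We have $v_t=\nu_t\be_c$ with $\nu_{t_0+2}=0$. As long as $\omega_t\ge0$,
\begin{align*}
\omega_{t+1}&=\Proj_{[-a,a]}\big(\omega_t+P(\omega_t)-\eta b\nu_t(q_c-X_t)\big),\\
\nu_{t+1}&=\Proj_{[0,1/2]}\big(\nu_t+\eta b\omega_t(q_c-X_t)\big).
\end{align*}
Put $\varepsilon_t=\frac43\eta^2b^2q_cU_t$. By \eqref{eq:qc} and \eqref{eq:Sigma}, $\E\sum_t\varepsilon_t\le1/48$. So the event $\mathcal G=\{\sum_t\varepsilon_t\le\frac14\}$ fails with probability at most $1/12$, and $\E[q_c\ind_{\mathcal G}]\ge\theta/24$.

Let $m_t=\max_{j\le t}\omega_j$. We claim that on $\mathcal G$,
\[
\omega_t\ge\tfrac34m_t\qquad\text{and}\qquad\nu_t\le\eta bm_tU_t .
\]
Both hold at time $t_0+2$. Suppose they hold up to time $t$. Then $\eta b\nu_tq_c\le\varepsilon_t\omega_t$, so \eqref{eq:drag} holds up to time $t$. In particular $\omega_{j+1}\ge(1-\varepsilon_j)\omega_j$ for $j\le t$, which gives the first claim at time $t+1$. Also $\omega_t(q_c-X_t)\le m_t(q_c-\frac34X_t)$, which gives the second.

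By \eqref{eq:avg}, $\bar\omega\ge3a/44$ on $\mathcal G$. The comparator $w'=(\bar r,0)$, $v'=\be_c/2$ shows that the duality gap is at least $\frac38bq_c\bar\omega$. The duality gap is also nonnegative outside $\mathcal G$. Hence $\triangle^s(\bar x)\gtrsim ab\theta=Q/160$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\textbf{Upper bounds.} In the range of (a) we have $\eta^2T\le1$ and $\max\{\eta,n^{-1/2}\}\le1/\lambda$. Use Lemma~\ref{lem:ref} with $\Xi_t=I$ and $s=\beta=\delta$. Theorem~\ref{thm:main} applies with $\epsilon\lesssim n^{-1/2}$, $D\lesssim\min\{1,\lambda\delta\}$ and $\Opt\lesssim1/\lambda+\delta$. This gives (a).

For (b), take $\lambda=\min\{\sqrt n,\delta^{-2/3}\}$ for the weak risk and $\lambda=\min\{\sqrt n,\delta^{-1/2}\}$ for the strong risk.

For (c), let $r=\max\{n^{-1/2},(\delta/n)^{2/7}\}$ for the weak risk and $r=\max\{n^{-1/2},(\delta/n)^{1/4}\}$ for the strong risk. Take $T=\lceil r^{-2}\rceil\le n$ and $\lambda=\sqrt T$. Then $\theta\lambda\delta\lesssim\delta/(nr^3)$, and (a) gives the bound $O(r+\delta)$ in each case.

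\textbf{Lower bounds.} We first show that, for a universal $c_0>0$,
\begin{equation}\label{eq:basic}
\mathcal R^s\ge\mathcal R^w\ge c_0\max\big\{\min\{1,1/\lambda\},\ \min\{1,\eta\},\ \delta,\ n^{-1/2}\big\}.
\end{equation}
Take $\V=\{0\}$ and, unless stated otherwise, $\W=[0,1]$ and exact gradients. If $T=1$, the loss $f=-w$ has risk $1$. For $T\ge2$, the four terms come from the following instances.
\begin{itemize}
\item For $f=-\frac12\min\{1,1/\lambda\}w$, all iterates are at most $1/2$.
\item For $f=zw$ with $\mathbb P(z=1)=\frac34$ and $\mathbb P(z=-1)=\frac14$, we have $F=w/2$ and $\E w_t\ge\frac14\min\{1,\eta\}$ for $t\ge2$.
\item For $f=-\delta w$ and $g_t=0$, the risk is $\delta$.
\item For $f=zw$ on $[-1,1]$ with $z\in\{\pm1\}$ and $\E z=\pm1/(4\sqrt n)$, Pinsker's inequality bounds the total variation distance between the two laws of $S$ by $1/2$. So one of the two risks is $\Omega(n^{-1/2})$.
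\end{itemize}
Let $r$ be either worst-case risk divided by $c_0$. If $r\ge1/8$, all the claimed lower bounds are immediate. Otherwise \eqref{eq:basic} gives
\[
\eta\le r,\qquad\lambda\ge1/r,\qquad T\ge r^{-2}>64,\qquad r\ge\max\{\delta,n^{-1/2}\}.
\]
This suffices if $\delta=0$. If $\delta>0$, Theorem~\ref{thm:lower} gives $r\gtrsim Q^2$ for the weak risk and $r\gtrsim Q$ for the strong risk.

When $\eta^2T\le1$ we have $1/(\eta\sqrt n)\ge\theta$, so $Q=\theta\min\{1,\lambda\delta\}$. This proves (a). In (b) it gives $Q\ge\delta/r$, hence $r^3\gtrsim\delta^2$ for the weak risk and $r^2\gtrsim\delta$ for the strong risk.

For arbitrary $\eta$ and $T$, both $\theta$ and $1/(\eta\sqrt n)$ are at least $1/(nr^2)$. So $Q\ge\delta/(nr^3)$. This gives $r^7\gtrsim(\delta/n)^2$ for the weak risk and $r^4\gtrsim\delta/n$ for the strong risk, which proves (c).
\end{proof}

\subsubsection{Zeroth-order SGDA}

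Let $u$ be uniform on the unit sphere of $\mathbb R^d$. We use three standard facts.
\begin{itemize}
\item $\E uu^\top=I/d$. Consequently $\|\E[a(u)u]\|^2\le\E[a(u)^2]/d$ for every scalar function $a$.
\item By the spherical Poincar\'e inequality, a $\Lambda$-Lipschitz function of $u$ has variance at most $\Lambda^2/(d-1)$.
\item With exact values, the estimator has mean $\tilde\phi=(\nabla_w\tilde f_1,-\nabla_v\tilde f_2)$~\cite{FKM}. Here $\tilde f_1$ averages $f$ over a ball of radius $\mu_1$ in $w$, and $\tilde f_2$ averages $f$ over a ball of radius $\mu_2$ in $v$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:zo}]
Let $\Xi_t$ be block diagonal with blocks $\frac dK\sum_lu_lu_l^\top$, built from the directions that the algorithm uses. It satisfies the hypotheses of Lemma~\ref{lem:ref} with $\chi=1+d/K$.

The $w$-block of $e_t=g_t-\Xi_t\phi(x_t;z_{i_t})$ is $\frac1K\sum_la(u_l)u_l$, where $|a(u)|\le\frac d{2\mu_1}(|\varphi(u)|+2\zeta)$ and
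\[
\varphi(u)=f(w_t+\mu_1u,v_t;z_{i_t})-f(w_t-\mu_1u,v_t;z_{i_t})-2\mu_1\langle\nabla_wf(x_t;z_{i_t}),u\rangle .
\]
The function $\varphi$ is odd and $2L\mu_1^2$-Lipschitz. Hence $\E_ua^2\le d(4L^2\mu_1^2+2d\zeta^2/\mu_1^2)$. The second moment of the block is at most $(1/d+1/K)\E_ua^2$. Adding the $v$-block, we may take $s^2=\chi(4L^2\mu^2+2\delta^2)$.

By the first fact, the value errors change the mean of the estimator by at most $\delta$. Also $\|\tilde\phi-\phi\|\le L\mu$. So we may take $\beta=L\mu+\delta$.

For \eqref{eq:c2} we need more than Lemma~\ref{lem:ref}(b). Jensen's inequality and smoothness give
\[
f-L\mu_2^2/2\le\tilde f_2\le f\le\tilde f_1\le f+L\mu_1^2/2 .
\]
Omitting $z$, we deduce
\begin{align*}
\langle\tilde\phi(x),x-x'\rangle&\ge\tilde f_1(w,v)-\tilde f_1(w',v)+\tilde f_2(w,v')-\tilde f_2(w,v)\\
&\ge f(w,v')-f(w',v)-L\mu^2/2\ \ge\ \langle\phi(x'),x-x'\rangle-L\mu^2/2 .
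\end{align*}
The last step is \eqref{eq:cc} with $x$ and $x'$ exchanged. Thus $(x_t),(y_t)$ are $(2\chi L^2,0;2s^2,\delta,L\mu^2/2)$-coupled.

We have $L\lambda\le\sqrt n$ and $\chi\eta\le\lambda/n$. Hence $A\eta^2T\le2$, and Theorem~\ref{thm:main} applies with
\[
\epsilon\lesssim R/\sqrt n,\qquad D\le 2R,\qquad D^2\lesssim\lambda L\mu^2+\lambda^2\delta^2 .
\]
In both parts $M^2\lesssim\chi\Gamma^2$ and $\beta\le2\Gamma/\sqrt n$. So all terms of \eqref{eq:weak} and \eqref{eq:strong} except the last are $O(R\Gamma/\sqrt n)$. In part (a),
\[
LD^2\lesssim\lambda(L\mu)^2+\lambda\sqrt n\,\delta^2\lesssim\lambda\Gamma^2/n=R\Gamma/\sqrt n .
\]
In part (b), $LD\lesssim n^{1/4}L\mu+\sqrt n\,\delta\lesssim\Gamma/\sqrt n$.
\end{proof}

\subsubsection{Clipped-SGDA}

\begin{proof}[Proof of Theorem~\ref{thm:clip}]
Let $g(x;z)$ be the clipped field. It is $L$-Lipschitz in $x$, because clipping is a projection onto a ball. Call $z$ \emph{large} if $\|\phi(0;z)\|>\tau/2$. By Markov's inequality this has probability at most $1/n$. If $z$ is not large, then $\|\phi(x;z)\|\le\tau/2+LR\le\tau$, so $g(\cdot;z)=\phi(\cdot;z)$ on $\X$.

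Define $\tilde f(\cdot;z)=f(\cdot;z)$ if $z$ is not large. For large $z$, let $\tilde f(\cdot;z)$ be the linear function whose field $\tilde\phi(\cdot;z)$ is the constant $g(0;z)$. Then $\tilde f$ satisfies Assumption~\ref{ass:smooth}. Moreover,
\[
\|\tilde\phi(x;z)\|\le\|g(0;z)\|+LR,\qquad\E\|g(0;z)\|^2\le(\sqrt2\tau)^{2-p}\sigma^p\lesssim\Gamma^2 .
\]
So $\tilde f$ satisfies Assumption~\ref{ass:moment} with $G\lesssim\Gamma$.

View Clipped-SGDA as a biased run for $\tilde f$. Its error satisfies $\|e_t\|\le LR\,\ind[z_{i_t}\text{ is large}]$. The fraction of large examples in $S$ has second moment at most $2/n^2$. Lemma~\ref{lem:ref} therefore applies with $\Xi_t=I$, $s=LR/\sqrt n$ and $\beta=\sqrt2LR/n$.

Since $L\lambda\le\sqrt n$ and $T\ge n$, we have $A\eta^2T\le2$. Theorem~\ref{thm:main} gives $\epsilon,D\lesssim R/\sqrt n$. By \eqref{eq:strong}, the strong PD risk for $\tilde f$ is $O(R\Gamma/\sqrt n)$.

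Finally, by H\"older's inequality,
\[
\sup_x\|\Phi(x)-\E_z\tilde\phi(x;z)\|\le\E\big[(\|\phi(0;z)\|+LR)\,\ind[z\text{ is large}]\big]\le\sigma n^{1/p-1}+\frac{LR}n\le\frac\Gamma{\sqrt n}.
\]
So $F-\E_z\tilde f(\cdot;z)$ is $(\Gamma/\sqrt n)$-Lipschitz, and the duality gaps for $f$ and $\tilde f$ differ by at most $2R\Gamma/\sqrt n$. Hence $\triangle^s(\bar x)\lesssim R\Gamma/\sqrt n$, which is the stated bound.
\end{proof}

\end{document}
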